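# WHEN CONNECTEDNESS OF EFFICIENT SOLUTION SETS FORCES CONVEXITY: REGULARIZED SMOOTH PROBLEMS WITH MORE CRITERIA THAN VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a converse of the connectedness theorem of convex vector optimization. Let $g$ be a function on $\mathbb R^n$ that is bounded below and whose Hessian is locally Lipschitz and positive semidefinite outside a bounded set. Let $h$ be strongly convex and equally smooth. Then $g$ is convex if and only if every problem with $n+1$ criteria $g+t_jh+\langle a_j,\cdot\rangle$, $t_j>0$, has a connected weakly efficient solution set. The same holds for efficient solutions, and for every pointed closed convex solid cone of dimension at least $n+1$. Under corresponding assumptions, this characterizes cone convexity of vector equilibrium problems with the triangle inequality property. On a convex body no condition at infinity is needed, provided that any finite number of criteria is allowed. For $n\ge2$, the number $n+1$ cannot be lowered, and smoothness cannot be dropped even at one point.

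**Keywords.** Connectedness; Equilibrium problem; Generalized convexity; Regularization; Isolated efficient solution.

## 1. INTRODUCTION

Convex vector problems have connected solution sets under mild compactness assumptions. This fact goes back to Naccache [1], and much effort has gone into extending it. Warburton [2] and Benoist [3] treated quasiconcave and strictly quasiconcave maximization. For vector equilibrium problems, Gong [4], Gong and Yao [5], and Han and Huang [6] used linear scalarization, while Xu and Zhang [7] used a nonlinear one. Recent results cover unbounded convex polynomial problems [8] and invex problems [9]. In [10], Anh *et al.* observed that convexity is stronger than the conclusion it is used to prove. They replaced it by natural quasi connected convexity together with a condition of triangle inequality type.

All these results give sufficient conditions, and they leave open how far beyond convexity such a theory can go. For a single problem, convexity is certainly not necessary. However, convexity has a second virtue: it survives when linear terms, such as prices, or strongly convex regularizing terms are added to the criteria. This leads to the following question.

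*Is there a class of criteria that is stable under these two operations, yields only connected solution sets, and contains a nonconvex function?*

Known converse results start from stronger properties. A function is convex if all its linear perturbations are quasiconvex [11]. Uniqueness of proximal points forces convexity of the regularized function [12]. Connectedness is much weaker than uniqueness, since a set of minimizers may be a whole sphere. This is the phenomenon behind the two-piece property of Banchoff [13]. Indeed, for $n\ge2$, the nonconvex function $|x|^3-|x|^2$ on $\mathbb R^n$ gives connected weakly efficient sets under all linear and proximal perturbations with up to $n$ criteria (Example 4.1).

We show that one more criterion detects nonconvexity. Our results concern *regular* functions: those that are bounded below and have a locally Lipschitz Hessian which is positive semidefinite outside a bounded set.

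First, every regular nonconvex function on $\mathbb R^n$ generates, for every ordering cone of dimension at least $n+1$, a regularized problem with an isolated weakly efficient solution that minimizes no linear scalarization (Theorem 3.1). We find this problem by inscribing an extremal affine image of the ordering cone in a region determined by the function. The optimality conditions are used as in John's theorem on extremal ellipsoids [14].

Second, we deduce that the answer to the question is negative for regular criteria (Theorem 4.1 and Corollary 4.1). We also characterize cone convexity of regular vector equilibrium problems with the triangle inequality property (Theorem 4.2).

Third, for $n\ge2$, we show that the bound $n+1$ is exact, and that the answer becomes positive once a single point of nondifferentiability is allowed (Examples 4.1 and 4.2).

## 2. PRELIMINARIES

Let $X\subset\mathbb R^n$ be closed and convex with nonempty interior. Let $C$ be a pointed, closed, convex and solid cone in a finite-dimensional Euclidean space $Y$, and fix $e\in\operatorname{int}C$. With $C^*$ the dual cone, put
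$$\Lambda:=\{\lambda\in C^*:\lambda(e)=1\},\qquad \varphi(y):=\max_{\lambda\in\Lambda}\lambda(y).$$
The set $\Lambda$ is compact and convex, and $\varphi$ is the Gerstewitz function [15]. It is sublinear and $C$-monotone, and $\varphi(y+re)=\varphi(y)+r$. Moreover, $\varphi(y)<0$ if and only if $y\in-\operatorname{int}C$, and $\varphi(y)\le0$ if and only if $y\in-C$.

**Definition 2.1.** Let $F:X\to Y$. A point $x\in X$ is called

(a) *weakly efficient*, written $x\in\operatorname{WEff}(X,F)$, if $F(z)-F(x)\notin-\operatorname{int}C$ for all $z\in X$;

(b) *efficient*, written $x\in\operatorname{Eff}(X,F)$, if $F(z)-F(x)\notin-C\setminus\{0\}$ for all $z\in X$;

(c) *supported* if it minimizes $\lambda F:=\lambda\circ F$ on $X$ for some $\lambda\in\Lambda$.

For a bifunction $f:X\times X\to Y$, the solution sets $\operatorname{WEff}(X,f)$ and $\operatorname{Eff}(X,f)$ of the vector equilibrium problem are defined with $f(x,z)$ in place of $F(z)-F(x)$. A problem *with $m$ criteria* is one with $C=\mathbb R^m_+$. We call $F$ *coercive* if $\min_{\lambda\in\Lambda}\lambda F(z)\to+\infty$ as $|z|\to\infty$ in $X$.

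The first lemma is the classical scalarization argument.

**Lemma 2.1.** *Let $F$ be continuous and coercive.*

(a) *Supported points are weakly efficient. If $\operatorname{argmin}\lambda F$ is connected for every $\lambda\in\Lambda$, then they form a connected set.*

(b) *If $F(X)+C$ is convex, then every weakly efficient point is supported.*

*Proof.* The first assertion is clear. The mapping $\lambda\mapsto\operatorname{argmin}\lambda F$ is upper semicontinuous with nonempty compact values on the connected set $\Lambda$, which gives the rest of (a). For (b), separate $F(X)+C$ from $F(x)-\operatorname{int}C$. $\square$

Next we show that an isolated unsupported solution produces a disconnection that is stable under perturbation.

**Lemma 2.2.** *Let $F$ be continuous and coercive, and let $x$ be an isolated point of $\operatorname{WEff}(X,F)$ that is not supported. Let $H:X\to\mathbb R$ be continuous, with $H(x)=0$ and $H>0$ elsewhere. Let $(\lambda_j)$ be a dense sequence in $\Lambda$. For all small $\delta>0$, the mapping $F^\delta:=F+\delta He$ has the following properties.*

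(a) *Suppose that continuous mappings $F_k$ converge to $F^\delta$ uniformly on bounded sets and are coercive uniformly in $k$. Then $\operatorname{WEff}(X,F_k)$ and $\operatorname{Eff}(X,F_k)$ are disconnected for large $k$.*

(b) *For large $m$, the problem with criteria $\lambda_1F^\delta,\dots,\lambda_mF^\delta$ has disconnected weakly efficient and efficient sets.*

*Proof.* Choose $\rho>0$ so that $V:=\{z\in X:|z-x|\le\rho\}$ contains no other point of $\operatorname{WEff}(X,F)$, and
$$\min_V\lambda_1F>\min_X\lambda_1F.$$
Let $\Sigma:=\{z\in X:|z-x|=\rho\}$. By compactness, there is a finite set $Z\subset X$ such that each $z\in\Sigma$ satisfies $F(z')-F(z)\in-\operatorname{int}C$ for some $z'\in Z$. Both properties persist under perturbations that are uniformly small on a suitable bounded set. They therefore hold for $F^\delta$ with $\delta$ small, and for $F_k$ with $k$ large.

Consequently, none of the solution sets in (a) and (b) meets $\Sigma$, and the minimizers of $\lambda_1F_k$ and of $\lambda_1F^\delta$ lie outside $V$.

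On the other hand, $\varphi(F^\delta(z)-F^\delta(x))\ge\delta H(z)$, so $x$ is the unique minimizer of the left-hand side. By uniform coercivity, the minimizers of
$$\varphi(F_k(\cdot)-F_k(x))\qquad\text{and}\qquad\max_{j\le m}\lambda_j(F^\delta(\cdot)-F^\delta(x))$$
tend to $x$ as $k,m\to\infty$.

Each of these four sets of minimizers is nonempty and compact, and comes from a monotone scalarization of the corresponding problem. Minimizing a strictly positive linear scalarization over it gives an efficient point. Hence there are efficient points on both sides of $\Sigma$. $\square$

**Definition 2.2.** A function is *smooth* if it has a locally Lipschitz Hessian on a neighborhood of $X$.

(a) A smooth function $g$ is *regular* if it is bounded below on $X$ and $\nabla^2g\succeq0$ at all points of $X$ outside a bounded set.

(b) A smooth function $h$ is a *regularizer* if $\nabla^2h\succeq\kappa I$ on $X$ for some $\kappa>0$.

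If $X$ is compact, every smooth function is regular. If $g$ is regular and $h$ is a regularizer, then $ge+hc+A$ is coercive for all $c\in\operatorname{int}C$ and all linear $A:\mathbb R^n\to Y$.

Suppose that $g$ is regular and not convex on $X$. Then
$$t_0:=\max_{x\in X,\ |v|=1}\frac{-\langle\nabla^2g(x)v,v\rangle}{\langle\nabla^2h(x)v,v\rangle}$$
is positive and attained. The function $g_0:=g+t_0h$ is convex on $X$, and its Hessian is singular somewhere in $X$. The least positive value of $\dim\ker\nabla^2g_0(x)$, $x\in X$, is called the *corank* of $(g,h)$. It lies between $1$ and $n$.

## 3. ISOLATED WEAKLY EFFICIENT SOLUTIONS

Throughout this section, $g$ is regular and not convex on $X$, $h$ is a regularizer, and $d$ is the corank of $(g,h)$. Fix $x_0\in X$ such that $L:=\ker\nabla^2g_0(x_0)$ has dimension $d$. Let $\pi$ be the orthogonal projection onto $L$. Given a base point $x\in X$, we write $w:=z-x$ and
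$$D(z):=g_0(z)-g_0(x)-\langle\nabla g_0(x),w\rangle,\qquad H(z):=h(z)-h(x)-\langle\nabla h(x),w\rangle .$$
By convexity, for $z\in X\setminus\{x\}$,
$$D(z)\ge0,\quad H(z)\ge\tfrac\kappa2|w|^2,\quad\langle\nabla D(z),w\rangle\ge D(z),\quad\langle\nabla H(z),w\rangle>H(z).\tag{3.1}$$

**Lemma 3.1.** *There are constants $\eta_0,R,B>0$ with the following property. For each small $\varepsilon>0$, there is a base point $x\in\operatorname{int}X$ such that*

(a) *$D(z)+|\pi w|^2\ge\eta_0H(z)$ for all $z\in X$, and $D(z)\ge\eta_0H(z)$ if $|w|\ge R$;*

(b) *every $\zeta\in L$ with $|\zeta|\ge B/\varepsilon$ equals $\pi w/H(z)$ for some $z\in X\setminus\{x\}$ with $D(z)\le B\varepsilon H(z)$.*

*Proof.* We prove (a) uniformly for $x\in X$ near $x_0$. We have
$$D(z)=t_0H(z)+g(z)-g(x)-\langle\nabla g(x),w\rangle,$$
and $g$ is bounded below. Hence there is $R$ such that $D\ge t_0H/2$ for $|w|\ge R$.

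The operator $\nabla^2g_0(x_0)+2\pi$ is positive definite. So there are $c_0,r_0>0$ such that $D(z)+|\pi w|^2\ge c_0|w|^2$ for $|w|\le r_0$. The left-hand side is convex and vanishes at $x$, so it is at least $c_0r_0|w|$ for $|w|\ge r_0$. Since $H=O(|w|^2)$ for $|w|\le R$, (a) follows.

For (b), take a closed ball in $X$ with center $x_1$ and radius $r_1>0$, and put $x:=x_0+\varepsilon(x_1-x_0)$. Then $X$ contains the closed ball of radius $\varepsilon r_1$ about $x$. On this ball, $\nabla^2g_0$ differs from $\nabla^2g_0(x_0)$ by $O(\varepsilon)$. Thus, for a suitable constant $B\ge2/(\kappa r_1)$,
$$D(x+w)\le B\varepsilon H(x+w)\qquad\text{whenever }w\in L,\ |w|\le\varepsilon r_1 .$$
For a unit vector $v\in L$, the continuous function $r\mapsto r/H(x+rv)$ tends to $+\infty$ as $r\downarrow0$, and it is at most $B/\varepsilon$ at $r=\varepsilon r_1$. This proves (b). $\square$

**Theorem 3.1.** *Assume one of the following conditions:*

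(A) *$X=\mathbb R^n$ and $\dim Y\ge d+1$;*

(B) *$Y=\mathbb R\times\mathbb R^k$ with $k\ge d+1$, $C=\{(r,v):r\ge|v|\}$ and $e=(1,0)$.*

*Then there are $c\in\operatorname{int}C$ and a linear mapping $A:\mathbb R^n\to Y$ such that $\operatorname{WEff}(X,ge+hc+A)$ has an isolated point that is not supported.*

*Proof.* The proof has six steps.

**Step 1. A family of problems.**

We choose a $d$-dimensional subspace $E\subset Y$ with $E\cap C=\{0\}$. In case (A), take it inside the kernel of a functional that is positive on $C\setminus\{0\}$. In case (B), take it inside $\{0\}\times\mathbb R^k$. There is $K\ge1$ such that
$$K^{-1}|v|\le\varphi(v)\le K|v|,\qquad v\in E.\tag{3.2}$$
Put $\alpha:=2d+1$. Fix $\eta\in(0,\eta_0/4]$ so small that
$$t_0e+u\in\operatorname{int}C\qquad\text{whenever }|u|\le(|e|+4\alpha K+1)\eta.\tag{3.3}$$
Let $\varepsilon>0$ be small, with $4B\varepsilon<\eta$; its value will be fixed in Step 2. Let $x$ be the base point given by Lemma 3.1.

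In case (A), put $p:=0$. In case (B), choose $p\in\{0\}\times\mathbb R^k$ orthogonal to $E$, with $|p|=B\varepsilon$. In both cases,
$$\varphi(v)\le\varphi(v+p)\le\varphi(v)+B\varepsilon\quad(v\in E),\qquad|\lambda(p)|\le B\varepsilon\quad(\lambda\in\Lambda).\tag{3.4}$$

Consider parameters $\theta=(N,q,s)$, where $N:L\to E$ is a linear isomorphism, $q\in E$ and $s\in[4B\varepsilon,\eta]$. Define
$$F_\theta(z):=(D(z)-sH(z))\,e+N\pi w-H(z)q+H(z)p.$$
Then $F_\theta(x)=0$. Up to an additive constant, $F_\theta$ has the form $ge+hc+A$, with
$$c=(t_0-s)e-q+p.\tag{3.5}$$
For $z\ne x$, put $\zeta(z):=\pi w/H(z)$. Then
$$\frac{\varphi(F_\theta(z))}{H(z)}=\frac{D(z)}{H(z)}-s+\varphi(N\zeta(z)-q+p).\tag{3.6}$$
We call $\theta$ *feasible* if $\varphi\circ F_\theta\ge0$ on $X$, that is, if $x\in\operatorname{WEff}(X,F_\theta)$.

We shall use the following observation twice. For every $\gamma>0$,
$$D(z)+\gamma\,|N\pi w-H(z)q|>2\eta H(z)\qquad\text{for all }z\ne x\text{ near }x,\tag{3.7}$$
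locally uniformly in $(N,q)$. Indeed, suppose that the opposite inequality holds. Lemma 3.1(a) then gives
$$|\pi w|^2\ge(\eta_0-2\eta)H(z)\ge\kappa\eta_0|w|^2/4 .$$
The same inequality also gives $|N\pi w|=O(|w|^2)$. These estimates are incompatible for small $w\ne0$.

**Step 2. An extremal member of the family.**

We minimize
$$J(\theta):=\log|\det N|-\alpha\log s$$
over the feasible parameters, with determinants taken in orthonormal bases.

Let $N_0$ be $KR$ times an isometry of $L$ onto $E$, and put $\theta_0:=(N_0,0,\eta)$. By (3.2) and (3.4),
$$\varphi(F_{\theta_0}(z))\ge D(z)-\eta H(z)+R|\pi w| .$$
This is nonnegative by Lemma 3.1(a). Thus $\theta_0$ is feasible, and $J(\theta_0)$ does not depend on $\varepsilon$.

Let $\theta$ be feasible. By Lemma 3.1(b), (3.4) and (3.6), we have $\varphi(N\zeta-q)\ge2B\varepsilon$ whenever $\zeta\in L$ and $|\zeta|\ge B/\varepsilon$. Hence $|N^{-1}(q+v)|<B/\varepsilon$ for all $v\in E$ with $|v|<2B\varepsilon/K$. It follows that
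$$|N^{-1}q|\le B/\varepsilon,\qquad\|N^{-1}\|\le K/(2\varepsilon^2).\tag{3.8}$$
If also $J(\theta)\le J(\theta_0)$, then $|\det N|$ is bounded above. Together with (3.8), this bounds $N$ and $q$. Feasibility is a closed condition, so $J$ attains its minimum.

For a feasible $\theta$ with $s=4B\varepsilon$, (3.8) gives
$$J(\theta)\ge d\log(2\varepsilon^2/K)-\alpha\log(4B\varepsilon).$$
The right-hand side tends to $+\infty$ as $\varepsilon\downarrow0$, because $\alpha>2d$. We fix $\varepsilon$ so small that it exceeds $J(\theta_0)$.

From now on, $\theta=(N,q,s)$ is a minimizer and $F:=F_\theta$. By the choice of $\varepsilon$, we have $s>4B\varepsilon$.

**Step 3. Optimality conditions.**

Call $(z,\lambda)\in(X\setminus\{x\})\times\Lambda$ a *contact pair* if
$$\lambda F(z)=\varphi(F(z))=0,\qquad\lambda\big(F'(z)(z'-z)\big)\ge0\quad\text{for all }z'\in X.\tag{3.9}$$
By (3.7) and Lemma 3.1(a), there is a compact set $Z\subset X\setminus\{x\}$ such that $\varphi\circ F_{\theta'}>0$ outside $Z\cup\{x\}$ for all parameters $\theta'$ near $\theta$. In particular, the contact pairs form a compact set.

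For a variation $\dot\theta=(\dot N,\dot q,\dot s)$, put
$$\dot F(z):=\dot N\pi w-H(z)\dot q-\dot sH(z)e,\qquad\ell_{z,\lambda}(\dot\theta):=\frac{\lambda\dot F(z)}{H(z)}=\lambda(\dot N\zeta(z)-\dot q)-\dot s.$$

*Claim. If $\dot s<0$ and $\ell_{z,\lambda}(\dot\theta)>0$ for all contact pairs, then $\theta+\rho\dot\theta$ is feasible for all small $\rho>0$.*

For small $\rho\ge0$, let
$$\psi(\rho):=\min_{z\in X}\varphi(F(z)+\rho\dot F(z)).$$
The minimum is attained on $Z\cup\{x\}$. So $\psi$ is Lipschitz, and $\psi(0)=0$. If the claim fails, there are arbitrarily small $\rho>0$ at which $\psi$ is differentiable, $\psi(\rho)<0$ and $\psi'(\rho)<0$.

Fix such a $\rho$ and a corresponding minimizer $z\in Z$. Let $\Lambda_z$ be the set of $\lambda\in\Lambda$ at which the maximum defining $\varphi(F(z)+\rho\dot F(z))$ is attained. For $u$ in the convex cone generated by $X-z$, and for small $t>0$,
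$$\varphi\big((F+(\rho-t)\dot F)(z+tu)\big)\ge\psi(\rho-t),$$
with equality at $t=0$. Differentiating at $t=0$ gives
$$\max_{\lambda\in\Lambda_z}\lambda\big((F+\rho\dot F)'(z)u-\dot F(z)\big)\ge-\psi'(\rho)>0.$$
The set $\Lambda_z$ is compact and convex. By the minimax theorem, a single $\lambda\in\Lambda_z$ satisfies this inequality for all $u$ in the cone. Hence $\lambda((F+\rho\dot F)'(z)u)\ge0$ for all such $u$, and $\lambda\dot F(z)<0$. Letting $\rho\to0$ along a subsequence, we obtain a contact pair with $\ell_{z,\lambda}(\dot\theta)\le0$. This contradiction proves the claim.

Now consider the compact family of linear functionals consisting of all $\ell_{z,\lambda}$ and of $\dot\theta\mapsto-\dot s$. Each of them takes the value $1$ at $(0,0,-1)$, so the convex cone they generate is closed. By the claim and minimality, $J'(\theta)\dot\theta\ge0$ whenever all of them are positive at $\dot\theta$. Adding small multiples of $(0,0,-1)$, we get the same inequality whenever all are nonnegative. By separation,
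$$J'(\theta)\dot\theta=\operatorname{tr}(\dot NN^{-1})-\frac{\alpha\dot s}{s}=\sum_i\mu_i\,\ell_{z_i,\lambda_i}(\dot\theta)-\mu_0\dot s$$
for finitely many contact pairs $(z_i,\lambda_i)$, with $\mu_i>0$ and $\mu_0\ge0$.

Put $v_i:=N\zeta(z_i)-q\in E$. Comparing the terms in $\dot q$ and in $\dot s$ yields
$$\sum_i\mu_i\lambda_i|_E=0,\qquad\sum_i\mu_i\le\frac\alpha s.\tag{3.10}$$
Taking $\dot\theta=(SN,Sq,0)$, where $S$ is any endomorphism of $E$, gives $\sum_i\mu_i\lambda_i(Sv_i)=\operatorname{tr}S$. Equivalently,
$$u=\sum_i\mu_i\,\lambda_i(u)\,v_i\qquad\text{for all }u\in E.\tag{3.11}$$
Suppose that $u\in E$ and $\lambda_i(u)\le0$ for all $i$. Then all $\lambda_i(u)$ vanish by (3.10), and $u=0$ by (3.11). Thus there is $\gamma>0$ such that
$$\max_i\lambda_i(u)\ge2\gamma|u|\qquad\text{for all }u\in E.\tag{3.12}$$

**Step 4. The vector $c$ belongs to $\operatorname{int}C$.**

For a contact pair $(z,\lambda)$, put $\beta:=s+\lambda(q)-\lambda(p)$. Then $\lambda F=D-\beta H+\lambda(N\pi w)$. Taking $z'=x$ in (3.9), we obtain
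$$\big(\langle\nabla D(z),w\rangle-D(z)\big)-\beta\big(\langle\nabla H(z),w\rangle-H(z)\big)\le0.$$
By (3.1), $\beta\ge0$. Hence $\lambda_i(q)\ge-s-B\varepsilon\ge-2s$ for all $i$. Together with (3.10), this gives
$$\sum_i\mu_i|\lambda_i(q)|\le4s\sum_i\mu_i\le4\alpha.$$
By (3.4) and (3.6), $\varphi(v_i)\le s$, so $|v_i|\le Ks$. Applying (3.11) with $u=q$, we get $|q|\le4\alpha Ks$. Now (3.3) and (3.5) show that $c\in\operatorname{int}C$.

**Step 5. An estimate at each contact pair.**

Let $Y_0:=\mathbb Re+E+\mathbb Rp$. This subspace contains the range of $F$. We show that, for each contact pair $(z,\lambda)$,
$$\inf_{z'\in X}\varphi(F(z')-y)\le-\lambda(y)+o(|y|)\qquad\text{as }y\to0\text{ in }Y_0.\tag{3.13}$$

In case (B), the $\mathbb R^k$-component of $F(z)$ is nonzero, because its component along $p$ is $H(z)p$. Thus $\varphi(r,v)=r+|v|$ is differentiable at $F(z)$, with derivative $\lambda$. It suffices to take $z'=z$.

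In case (A), consider the linear mapping
$$T:\mathbb R^n\times\mathbb R\times\mathbb R\to Y_0,\qquad T(u,r,\sigma):=F'(z)u-rF(z)-\sigma e.$$
We show that $T$ is onto. Let a functional $\nu$ on $Y_0$ annihilate its range. Then $\nu(e)=0$, and the function $\nu F=\nu(N\pi w)-\nu(q)H$ vanishes at $z$ together with its gradient. Therefore
$$0=\langle\nabla(\nu F)(z),w\rangle-\nu F(z)=-\nu(q)\big(\langle\nabla H(z),w\rangle-H(z)\big).$$
By (3.1), $\nu(q)=0$. The vanishing of the gradient now gives $\nu\circ N\pi=0$, and so $\nu=0$.

We may thus solve $T(u,r,\sigma)=y$ with $(u,r,\sigma)=O(|y|)$. Then
$$F(z+u)-y=(1+r)F(z)+\sigma e+o(|y|),$$
and hence $\varphi(F(z+u)-y)=\sigma+o(|y|)$. Since $X=\mathbb R^n$, (3.9) gives $\lambda\circ F'(z)=0$ and $\lambda F(z)=0$. Applying $\lambda$ to $T(u,r,\sigma)=y$, we find $\sigma=-\lambda(y)$. This proves (3.13).

**Step 6. The point $x$ is isolated and is not supported.**

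Suppose that points $x'\in\operatorname{WEff}(X,F)\setminus\{x\}$ tend to $x$. Put $u':=N\pi(x'-x)-H(x')q$. Then $|F(x')|=O(|u'|+H(x'))$.

For $y=F(x')$, the left-hand side of (3.13) is nonnegative. Applying this to each of the finitely many pairs $(z_i,\lambda_i)$, we get
$$D(x')-(s-\lambda_i(p))H(x')+\lambda_i(u')=\lambda_iF(x')\le o(|u'|+H(x')).$$
We have $s-\lambda_i(p)\le5\eta/4$. Taking the maximum over $i$ and using (3.12), we obtain
$$D(x')+\gamma|u'|\le2\eta H(x')$$
for $x'$ close to $x$. This contradicts (3.7). Hence $x$ is isolated.

Finally, let $\lambda\in\Lambda$. If $\lambda|_E\ne0$, then $\lambda F$ has the nonzero derivative $\lambda\circ N\pi$ at the interior point $x$. If $\lambda|_E=0$, then
$$\lambda F=D-(s-\lambda(p))H\le D-3B\varepsilon H,$$
which is negative at the points given by Lemma 3.1(b). In neither case does $x$ minimize $\lambda F$. $\square$

## 4. CONVEXITY AND CONNECTEDNESS OF EFFICIENT SOLUTION SETS

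We begin with finitely many criteria.

**Theorem 4.1.** *Let $g$ be regular and let $h$ be a regularizer on $X$. Consider the problems with criteria*
$$g+t_jh+\langle a_j,\cdot\rangle,\qquad t_j>0,\quad a_j\in\mathbb R^n,\quad j=1,\dots,m.\tag{4.1}$$

(a) *If $g$ is convex, then in each of these problems the weakly efficient and efficient sets coincide and are arcwise connected.*

(b) *If $g$ is not convex, then both sets are disconnected for some $m$ and some $(t_j,a_j)_{j\le m}$.*

(c) *If $g$ is not convex and $X=\mathbb R^n$, let $d$ be the corank of $(g,h)$. For every $m\ge d+1$, and in particular for $m=n+1$, both sets are disconnected for a nonempty open set of parameters $(t_j,a_j)_{j\le m}$.*

*Proof.* (a) Let $F$ be the vector of criteria. Each $\lambda F$ is strongly convex, so it has a unique minimizer $x(\lambda)$. This point is efficient and depends continuously on $\lambda$. By Lemma 2.1(b), both solution sets equal $\{x(\lambda):\lambda\in\Lambda\}$.

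(b) Apply Theorem 3.1 under condition (B), and then Lemma 2.2(b) with the function $H$ of Section 3. Up to an additive constant, each $\lambda_jF^\delta$ has the form (4.1), with $t_j=\lambda_j(c)+\delta>0$.

(c) Apply Theorem 3.1 under condition (A), with $C=\mathbb R^m_+$ and $e=(1,\dots,1)$. Up to a constant, $F^\delta$ has the form (4.1). Nearby parameters give uniformly coercive mappings, so Lemma 2.2(a) applies. $\square$

This answers the question of the Introduction for regular criteria.

**Corollary 4.1.** *Let $h$ be a regularizer, and let $\mathscr F$ be a class of regular functions on $X$ such that*
$$g+th+\langle a,\cdot\rangle\in\mathscr F\qquad\text{for all }g\in\mathscr F,\ t>0,\ a\in\mathbb R^n.$$
*If every problem with finitely many criteria from $\mathscr F$ has a connected weakly efficient set, then every member of $\mathscr F$ is convex. The same is true with efficient sets in place of weakly efficient sets. If $X=\mathbb R^n$, it suffices to assume connectedness for problems with $n+1$ criteria.*

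For $h=|\cdot|^2$, the stability required of $\mathscr F$ is, up to additive constants, stability under proximal regularization $g\mapsto g+t|\cdot-\bar x|^2$.

We turn to vector equilibrium problems. As in [10, 16], a bifunction $f$ has the *triangle inequality property* if
$$f(x,y)+f(y,z)-f(x,z)\in C\qquad\text{for all }x,y,z.$$
A *reweighting* is an invertible linear mapping $P:Y\to Y$ with $P(C)\subset C$. Given a regularizer $h$, a *regularization* of $f$ is a bifunction
$$f_{P,c,A}(x,z):=Pf(x,z)+(h(z)-h(x))\,c+A(z-x),$$
where $P$ is a reweighting, $c\in\operatorname{int}C$ and $A$ is linear. Regularizations preserve the triangle inequality property.

**Theorem 4.2.** *Let $X=\mathbb R^n$ and $\dim Y\ge n+1$, and let $h$ be a regularizer. Assume that*

(i) *$f$ is differentiable, has the triangle inequality property, and satisfies $f(x,x)=0$ for all $x$;*

(ii) *$G:=f(0,\cdot)$ satisfies $G(X)\subset y_0+C$ for some $y_0\in Y$, and $\lambda G$ is regular for every $\lambda\in\Lambda$.*

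*Then the following statements are equivalent:*

(a) *$f$ is $C$-convex in its second argument;*

(b) *$\operatorname{WEff}(X,f_{P,c,A})$ is connected for every regularization of $f$;*

(c) *$\operatorname{Eff}(X,f_{P,c,A})$ is connected for every regularization of $f$.*

*Proof.* For $\lambda\in\Lambda$, the nonnegative function
$$z\mapsto\lambda\big(f(x,y)+f(y,z)-f(x,z)\big)$$
vanishes at $z=y$. Since $\Lambda$ spans $Y^*$, the derivatives in the second argument satisfy $\partial_2f(x,y)=\partial_2f(y,y)$. Thus $f(x,\cdot)-G$ is constant, and $f(x,z)=G(z)-G(x)$. The solution sets of $f_{P,c,A}$ are therefore those of $PG+hc+A$.

If $G$ is $C$-convex, then $\lambda(PG+hc+A)$ is strongly convex for every $\lambda\in\Lambda$. Statements (b) and (c) follow as in Theorem 4.1(a).

Suppose that $G$ is not $C$-convex. Then $g:=\lambda_0G$ is not convex for some $\lambda_0\in\Lambda$. Theorem 3.1 and Lemma 2.2 provide a mapping $ge+hc+A$, with $c\in\operatorname{int}C$, that has the property stated in Lemma 2.2(a). Put
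$$P_ky:=\lambda_0(y)e+y/k.$$
Then $P_k(C)\subset C$, and the eigenvalues of $P_k$ are $1/k$ and $1+1/k$. So $P_k$ is a reweighting. The mappings
$$P_kG+hc+A=ge+hc+A+G/k$$
converge to $ge+hc+A$ uniformly on bounded sets, and they are uniformly coercive by (ii). Hence both solution sets of $f_{P_k,c,A}$ are disconnected for large $k$. $\square$

The next example shows that the bound $d+1$ in Theorem 3.1(A) is exact whenever $2\le d\le n$. It is the cubically regularized quadratic model of Nesterov and Polyak [17]. The device of moving inside the lowest eigenspace is familiar from trust-region problems; see Jeyakumar and Li [18].

**Example 4.1.** Let $X=\mathbb R^n$. Let $Q$ be a symmetric matrix whose least eigenvalue $-\tau$ is negative and has an eigenspace $L$ of dimension $d\ge2$. Put
$$g(x):=\langle Qx,x\rangle+|x|^3,\qquad h(x):=|x|^2.$$
Then $g$ is regular and nonconvex, and $t_0=\tau$. The Hessian of $g_0$ is singular only at the origin, where its kernel is $L$. So the corank is $d$.

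*If $\dim Y\le d$, then $\operatorname{WEff}(X,F)$ is connected for every mapping $F=ge+hc+A$ with $e,c\in\operatorname{int}C$ and $A$ linear.*

To see this, put $Q_0:=Q+\tau I$ and $Z:=\{(x,r):|x|^2\le r\}$. The mapping
$$\widetilde F(x,r):=\big(\langle Q_0x,x\rangle+r^{3/2}-\tau r\big)e+rc+Ax$$
is $C$-convex on the convex set $Z$, and $F(x)=\widetilde F(x,|x|^2)$.

The restriction $A|_L$ either has a nontrivial kernel or maps onto $Y$. In both cases there is $v\in L\setminus\{0\}$ with $Av\in-C$. Given $(x,r)\in Z$, choose $t\ge0$ with $|x+tv|^2=r$. Then $F(x+tv)\in\widetilde F(x,r)-C$. Hence $F(X)+C=\widetilde F(Z)+C$, and this set is convex.

Let $\lambda\in\Lambda$. If $x$ minimizes $\lambda F$, then $(x,|x|^2)$ minimizes $\lambda\widetilde F$ on $Z$. The latter function is the sum of a linear function, a strictly convex function of $r$, and a strictly convex function of the $L^\perp$-component of $x$. So all minimizers of $\lambda F$ have the same norm and the same $L^\perp$-component. They lie on one sphere, possibly of radius zero, in a translate of $L$. On this sphere, $\lambda F$ agrees with an affine function. Thus $\operatorname{argmin}\lambda F$ is a point or the whole sphere, and it is connected because $d\ge2$. Lemma 2.1 gives the assertion.

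Taking $Q=-I$, we see that for $n\ge2$ the number $n+1$ cannot be lowered in Theorem 4.1(c) or Corollary 4.1. It cannot be lowered in Theorem 4.2 either: take $f(x,z)=(g(z)-g(x))e$, and note that $Pe\in\operatorname{int}C$ for every reweighting $P$.

The last example shows that one point of nondifferentiability destroys the converse, for every cone and in every dimension of $Y$.

**Example 4.2.** Let $X=\mathbb R^n$ with $n\ge2$, and put
$$g(x):=(|x|-1)^2,\qquad h(x):=|x|^2.$$
The function $g$ is nonconvex and nonnegative. It is infinitely differentiable except at the origin, and its Hessian is positive semidefinite for $|x|\ge1$.

*For every $Y$ and $C$, all $e,c\in\operatorname{int}C$ and every linear $A$, the set $\operatorname{WEff}(X,ge+hc+A)$ is connected.*

After subtracting a constant, dividing by $2$ and renaming the parameters, we may assume that the objective is
$$F(x)=|x|^2c-|x|e+Ax,\qquad c\in\operatorname{int}C.$$
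The set $\operatorname{argmin}\lambda F$ is a point if $\lambda A\ne0$, and a sphere otherwise. By Lemma 2.1(a), the supported points form a connected set. It remains to join each unsupported $x\in\operatorname{WEff}(X,F)$ to that set.

Put $\widetilde F(z,\rho):=\rho^2c-\rho e+Az$ on $\mathbb R^n\times\mathbb R$, and let $Z:=\{(z,\rho):|z|\le\rho\}$. The convex set
$$\Omega:=\{(z,\rho):\widetilde F(z,\rho)-F(x)\in-\operatorname{int}C\}$$
misses the boundary of $Z$, because $x$ is weakly efficient. It meets $Z$, since otherwise separation would show that $x$ is supported. Hence $\emptyset\ne\Omega\subset\operatorname{int}Z$.

No $v\ne0$ satisfies $Av\in-C$, since $\Omega$ would then contain a ray in the direction $(v,0)$. By separation, some $\lambda_0\in\Lambda$ satisfies $\lambda_0A=0$. The minimizers of $\lambda_0F$ form the sphere of radius $r_0:=1/(2\lambda_0(c))$. Moreover, for all $z$ and $x'$,
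$$F(z)-F(x')\in-\operatorname{int}C\ \Longrightarrow\ \big||z|-r_0\big|<\big||x'|-r_0\big|.\tag{4.2}$$

Write $x=r\omega$ with $r=|x|$ and $|\omega|=1$. We show that each point $x'$ of the segment from $x$ to $r_0\omega$ is weakly efficient. Suppose, to the contrary, that $F(z)-F(x')\in-\operatorname{int}C$.

*Case 1.* Let $r<r_0$. Then $x'=x+\sigma\omega$ with $\sigma\ge0$, and $|z|>|x'|$ by (4.2). We have
$$\widetilde F(z-\sigma\omega,|z|-\sigma)-F(x)=F(z)-F(x')-2\sigma(|z|-|x'|)c\in-\operatorname{int}C.$$
Since $\Omega\subset\operatorname{int}Z$, this gives $|z-\sigma\omega|<|z|-\sigma$, which is impossible.

*Case 2.* Let $r>r_0$. Then $x'=\sigma x$ with $0<\sigma\le1$, and $|z|<|x'|$ by (4.2). We have
$$F(z/\sigma)-F(x)=\sigma^{-1}(F(z)-F(x'))+(\sigma^{-2}-\sigma^{-1})(|z|^2-|x'|^2)c\in-\operatorname{int}C.$$
This contradicts the weak efficiency of $x$.

Therefore $\operatorname{WEff}(X,F)$ is connected.

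**Remark 4.1.** Example 4.2 is not explained by the hypothesis of [10, Theorem 4.2]. Natural quasi connected $C$-convexity requires any two points $x_1,x_2$ to lie in a connected set on which each point $z$ satisfies
$$F(z)\in(1-s)F(x_1)+sF(x_2)-C\qquad\text{for some }s\in[0,1].$$
Let $F$ be continuous, and fix $s_0\in[0,1]$. The points admitting some $s\le s_0$, and those admitting some $s\ge s_0$, form two nonempty relatively closed sets that cover the connected set. They have a common point, and this point admits $s=s_0$. So the hypothesis makes $F(X)+C$ convex, and then every weakly efficient point is supported.

In Example 4.2 with $\dim Y\ge n+1$, we can choose $A$ with $\varphi(Az)\ge|z|$ for all $z$. The origin is then weakly efficient but not supported.

**Remark 4.2.** The criteria in (4.1) share the nonconvex term $g$, and Theorem 4.2 uses reweightings to reach this situation. The regularizing coefficients that we construct are close to $t_0$, so they need not be small. We make no claim for a fixed weighting or for purely linear perturbations. For $X\ne\mathbb R^n$, we do not know whether $n+1$ criteria always suffice in Theorem 4.1(b).
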